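# THE EXACT ACCURACY THRESHOLD FOR BREGMAN INVERSE STRONGLY MONOTONE INCLUSIONS WITH SEPARABLE KERNELS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the inclusion $0\in Ax+Bx$ can be solved when $A$ is Bregman inverse strongly monotone with respect to a kernel $f$, the operator $B$ is maximal monotone, and a solution lies within distance $R$ of the starting point. We work with strongly convex $C^2$ kernels on Hilbert spaces. If the Hessian of $f$ is bounded, we compute the least $\rho(f)\ge0$ for which $A+\rho(f)I$ is always monotone. A forward-backward method with a constant anchor then reaches every residual above $2\rho(f)R$, with a bound on the number of steps that does not involve the dimension. For separable kernels $f(x)=\sum_{i=1}^d\varphi(x_i)$ this threshold is exact. In the worst case, every fixed smaller residual requires a number of resolvent evaluations exponential in $d$, even for randomized algorithms that know $A$. The threshold is positive unless $\varphi$ is quadratic, and we give it in closed form for scalar $\varphi$.

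*2020 Mathematics Subject Classification.* 47H05, 47J22, 65K15, 68Q17.

*Key words and phrases.* Bregman distance, inverse strongly monotone operator, forward-backward method, oracle complexity, variational inclusion.

## 1. Introduction

Let $E$ be a real Hilbert space and let $f:E\to\mathbb R$ be a strongly convex function of class $C^2$. Suppose that $A:E\to E$ is Bregman inverse strongly monotone (BISM) with respect to $f$ and that $B:E\to2^E$ is maximal monotone. We study the inclusion

$$0\in Ax+Bx.\tag{1.1}$$

Its solution set is denoted by $\Gamma$. We measure accuracy by the residual $\operatorname{res}(x):=\operatorname{dist}(0,Ax+Bx)$, which is $+\infty$ outside the domain of $B$.

BISM operators go back to the work of Butnariu and Kassay [5] on operators that need not be monotone; see also [11]. Ogbuisi and Izuchukwu [14] approached (1.1) in reflexive Banach spaces through the composition $J^f_{\lambda B}\circ A^f_\lambda$ of a resolvent and an anti-resolvent. Oyewole and Reich [15] combined this composition with an inertial step and a vanishing Halpern anchor. Their analysis uses the inequality

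$$D_f(p,J^f_{\lambda B}\circ A^f_\lambda x)\le D_f(p,x),\qquad p\in\Gamma,\tag{1.2}$$

which is part of [15, Proposition 2.10]. This inequality fails in general (see Section 4.2), and we do not use it. The Bregman splitting methods of Bùi and Combettes [4] and of Izuchukwu, Reich and Shehu [10] assume that both operators are monotone, so they do not cover (1.1).

A separate line of work concerns Lipschitz mappings that are not nonexpansive. Goebel [7] bounded their minimal displacement by anchoring them with a fixed weight. Recent algorithmic results are due to Diakonikolas [6] and to Bravo, Cominetti and Lee [3]. On the negative side, Hirsch, Papadimitriou and Vavasis [8] proved exponential lower bounds for computing Brouwer fixed points. Rubinstein [17] adapted their construction to the Euclidean norm and a sufficiently small constant accuracy.

These results suggest a question which we have not found in the literature. *If a solution of (1.1) lies within distance $R$ of the starting point, what is the smallest residual that can be guaranteed at a cost independent of the dimension?*

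We answer it for every separable kernel $f(x)=\sum_{i=1}^d\varphi(x_i)$, where $\varphi$ is a strongly convex $C^2$ function on a Hilbert space. The answer is $2\rho(f)R$, where $\rho(f)$ is given by (3.2) and is the same for all $d\ge2$. More precisely:

(i) Every larger residual is reached, in a number of steps independent of $d$, by a forward-backward method whose anchor does not vanish.

(ii) Every smaller residual requires exponentially many resolvent evaluations in the worst case. This holds for all algorithms, including randomized ones which know $A$ completely.

If $\varphi$ is a function of one real variable, $\mu=\inf\varphi''$, $L=\sup\varphi''<\infty$ and $\kappa=\sqrt{L/\mu}$, then the threshold is

$$\frac{(\kappa-1)^2(\kappa^2+1)^2}{2\kappa(\kappa^2-\kappa+1)}\,\mu R.\tag{1.3}$$

Thus an arbitrarily small departure from a quadratic $\varphi$ rules out every dimension-free convergence rate for (1.1). If $B$ is $\sigma$-strongly monotone, the threshold becomes $2(\rho(f)-\sigma)_+R$.

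Once $\rho(f)$ is known, (i) follows by Tikhonov regularization, in the spirit of [7]. This part holds for nonseparable kernels with bounded Hessians too. For (ii), we hide a solution in a ball whose size determines the sharp constant. We then move all other approximate solutions to the end of a long hidden path. The path construction adapts ideas from [8, 17] and is related to that of Lin and Sternfeld [12]. Hiding successive random directions is a standard device; see, for instance, [18].

Section 2 collects the tools we need, and Section 3 contains the main results. Applications and examples follow in Sections 4 and 5. Section 6 records what remains open.

## 2. Preliminaries

All Hilbert spaces are real, nonzero and identified with their duals. We write $t_+=\max\{t,0\}$, denote the Euclidean norm by $|\cdot|$, and denote the normal cone operator of a closed convex set $K$ by $N_K$. For $\sigma\ge0$, an operator $B$ is *$\sigma$-strongly monotone* if $B-\sigma I$ is monotone. It is *strongly monotone* if this holds for some $\sigma>0$.

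A *kernel* is a function $f:E\to\mathbb R$ of class $C^2$ with $\nabla^2f\ge\mu I$ for some $\mu>0$. It is *regular* if, in addition, $\nabla^2f\le LI$ for some $L<\infty$. It is *quadratic* if $\nabla^2f$ is constant. Regular kernels satisfy all the assumptions imposed on $f$ in [15, Theorem 3.3]. For them, the Bregman distance $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ satisfies

$$\frac\mu2\|x-y\|^2\le D_f(x,y)\le\frac L2\|x-y\|^2.\tag{2.1}$$

The gradient of a kernel is a bijection with inverse $\nabla f^*$. The resolvent and the anti-resolvent are

$$J^f_{\lambda B}=(\nabla f+\lambda B)^{-1}\circ\nabla f,\qquad A^f_\lambda=\nabla f^*\circ(\nabla f-\lambda A),$$

and we put $A^f=A^f_1$. An operator $A:E\to E$ is *BISM* if

$$\langle Ax-Ay,A^fx-A^fy\rangle\ge0\qquad\forall\,x,y\in E.\tag{2.2}$$

Let $\varphi$ be a kernel on a Hilbert space $X$, normalized so that $\varphi(0)=0$ and $\nabla\varphi(0)=0$. For $2\le d\le\infty$, put $\varphi_d(x)=\sum_{i=1}^d\varphi(x_i)$ on the Hilbert sum $X^d$, where $X^\infty=\ell^2(X)$. This is a kernel with a block diagonal Hessian. When $d=\infty$, continuity of the Hessian follows because the coordinates of a point, together with $0$, form a compact subset of $X$.

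**Lemma 2.1** ([2, 13, 16]). *The following statements hold in a Hilbert space.*

(i) *The sum of two maximal monotone operators, one of which has full domain, is maximal monotone.*

(ii) *If $F$ is continuous and monotone on a nonempty closed convex set $K$, then $F+N_K$ is maximal monotone.*

(iii) *A monotone operator $B$ is maximal if and only if $I+B$ is onto. A maximal monotone operator which is strongly monotone takes each value at exactly one point.*

(iv) *Every monotone operator has a maximal monotone extension. In finite dimensions, the domain of a maximal monotone operator contains the interior of its convex hull.*

**Lemma 2.2** ([9]). *If $\xi$ is uniformly distributed on $\{\pm m^{-1/2}\}^m$, $|y|\le b$ and $s>0$, then $\mathbb P(\langle y,\xi\rangle\ge s)\le\exp(-ms^2/(2b^2))$.*

**Definition 2.3.** An *algorithm with $N$ queries* is given $f$, $A$, a starting point $v$ and all numerical parameters, but not $B$. A *query* is a continuous strongly monotone mapping $F:E\to E$, and its *answer* is the unique zero of $F+B$. Each query is an arbitrary function of the preceding answers. After $N$ queries, the algorithm outputs a point of $E$. A *randomized* algorithm may also use a random seed.

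The query $F=\lambda^{-1}(\nabla f-\nabla f(x))$ has the answer $J^f_{\lambda B}x$. Thus the model allows resolvents of $B$ of any order and with respect to any kernel.

## 3. Main results

### 3.1. The monotonicity defect of a kernel

Let $P$ and $Q$ be bounded, self-adjoint, positive and invertible operators, and write $\|u\|_Q=\langle Qu,u\rangle^{1/2}$. For $u\ne0$, set

$$q(P,Q,u):=\frac12\Big(\|Pu\|_{Q^{-1}}\|u\|_Q-\langle Pu,u\rangle\Big)=\min_{c>0}\frac{\|Pu-cQu\|_{Q^{-1}}^2}{4c}.\tag{3.1}$$

The second equality follows by expanding the square. The *defect* of a kernel $f$ is

$$\rho(f):=\sup\{q(\nabla^2f(x),\nabla^2f(z),u):x,z\in E,\ \|u\|=1\}\in[0,\infty].\tag{3.2}$$

Completing the square shows that

$$\langle a,Q^{-1}(Pu-a)\rangle\ge0\iff\|a-\tfrac12Pu\|_{Q^{-1}}\le\tfrac12\|Pu\|_{Q^{-1}},\tag{3.3}$$

and the same equivalence holds with strict inequalities. The minimum of $\langle a,u\rangle$ over this ball is $-q(P,Q,u)$.

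Let $\rho'>0$ and let $K\subset\mathbb R^k$ be a closed ball of positive radius centered at the origin. A *$\rho'$-section over $K$* of a continuous operator $A$ consists of a point $v\in E$ and a linear isometry $\iota:\mathbb R^k\to E$ such that $\widehat A(y):=\iota^*A(v+\iota y)$ satisfies

$$\langle\widehat Ay-\widehat Ay',y-y'\rangle\le-\rho'|y-y'|^2\qquad\forall\,y,y'\in K.\tag{3.4}$$

**Theorem 3.1.** *Let $f$ be a kernel on $E$.*

(i) *If $f$ is regular and $A$ is BISM, then $A$ is Lipschitz with constant $\ell:=L\sqrt{L/\mu}$, and $A+\rho(f)I$ is monotone.*

(ii) *If $0<\rho'<\rho(f)$, then some BISM operator of class $C^1$ has a $\rho'$-section over an interval $[-\delta,\delta]$.*

(iii) *If $\dim E\ge2$, then $\rho(f)=0$ if and only if $f$ is quadratic.*

*Proof.* (i) Let $u=x-y\neq0$ and $a=Ax-Ay$. Let $P$ and $Q$ be the averages of $\nabla^2f$ over the segments $[y,x]$ and $[A^fy,A^fx]$, respectively. Since $A=\nabla f-\nabla f\circ A^f$, we have $A^fx-A^fy=Q^{-1}(Pu-a)$. By (2.2) and (3.3),

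$$\|a\|_{Q^{-1}}\le\|Pu\|_{Q^{-1}},\qquad\langle a,u\rangle\ge-q(P,Q,u).$$

The first inequality gives $\|a\|\le\ell\|u\|$. In particular, $A^f$ is continuous. Hence $P\to\nabla^2f(y)$ and $Q\to\nabla^2f(A^fy)$ as $x\to y$. By the second inequality, for each unit vector $w$ the Lipschitz function $s\mapsto\langle A(y+sw),w\rangle$ has derivative at least $-\rho(f)$ almost everywhere. Integration proves (i).

(ii) Choose $x_0,z_0$ and a unit vector $u$ such that $q(P,Q,u)>\rho'$, where $P=\nabla^2f(x_0)$ and $Q=\nabla^2f(z_0)$. Choose $a$ in the interior of the ball (3.3) with $\langle a,u\rangle<-\rho'$. Then $w:=Q^{-1}(Pu-a)$ satisfies $\langle a,w\rangle>0$. Define

$$W_0z=\frac{\langle a,z\rangle}{\langle a,w\rangle}\,a,\qquad Wz=\nabla f(x_0)-\nabla f(z_0)+W_0(z-z_0).$$

The affine operator $W$ is monotone. Its resolvent $J=J^f_W$ is everywhere defined, satisfies $Jx_0=z_0$, and is of class $C^1$ by the inverse function theorem.

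Put $A=\nabla f-\nabla f\circ J=W\circ J$. Then $A^f=J$, so (2.2) follows from the monotonicity of $W$. (This is the Bregman firm nonexpansivity of resolvents [1].) Since $(Q+W_0)w=Pu$, we have $J'(x_0)u=w$ and $A'(x_0)u=a$. By continuity, $\langle A'(x_0+su)u,u\rangle<-\rho'$ for small $|s|$. Take $v=x_0$ and $\iota s=su$.

(iii) A quadratic kernel clearly has defect zero. Conversely, let $\rho(f)=0$ and $Q=\nabla^2f(0)$. By (3.1), every nonzero vector is an eigenvector of $Q^{-1}\nabla^2f(x)$. Thus $\nabla^2f(x)=c(x)Q$ for a scalar function $c$. On any affine plane, use $Q$-orthonormal coordinates $(s,t)$. The mixed derivative of $f$ vanishes, so $f=f_1(s)+f_2(t)$ there, with $f_1''(s)=c=f_2''(t)$. Hence $c$ is constant on every plane, and therefore on $E$. □

**Proposition 3.2.** *Let $\varphi$ be a kernel on $X$. For all $2\le d\le\infty$,*

$$\rho(\varphi_d)=\rho_*:=\inf_{c>0}\ \sup_{x,z\in X}\frac1{4c}\Big\|\nabla^2\varphi(z)^{-1/2}\big(\nabla^2\varphi(x)-c\nabla^2\varphi(z)\big)\Big\|^2.\tag{3.5}$$

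*Moreover, $\rho_*<\infty$ if and only if $\varphi$ is regular, and $\rho_*=0$ if and only if $\varphi$ is quadratic.*

*Proof.* Summing over the coordinates in the last expression of (3.1) gives $\rho(\varphi_d)\le\rho_*$. Clearly $\rho(\varphi_2)\le\rho(\varphi_d)$. It remains to prove that $\rho_*\le\rho(\varphi_2)$ when the latter is finite.

For $\omega=(x,z,u)$ with $x,z,u\in X$ and $\|u\|=1$, let $g_\omega(c)$ be the quotient in (3.1), with $P=\nabla^2\varphi(x)$ and $Q=\nabla^2\varphi(z)$. This function is convex and tends to infinity at both ends of $(0,\infty)$. By the minimax theorem,

$$\min_{c>0}\max\{g_\omega(c),g_{\omega'}(c)\}=\max_{0\le s\le1}\min_{c>0}\big(sg_\omega(c)+(1-s)g_{\omega'}(c)\big)\le\rho(\varphi_2).$$

For the last inequality, use the unit vector $(\sqrt s\,u,\sqrt{1-s}\,u')$ in (3.2). The compact intervals $\{g_\omega\le\rho(\varphi_2)\}$ therefore meet pairwise, so they have a common point $c_*$. This proves (3.5), and shows that the infimum is attained when it is finite.

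Fixing $z$ and taking $c=c_*$, we see that $\nabla^2\varphi$ is bounded if $\rho_*<\infty$, and constant if $\rho_*=0$. For the converses, take $c=1$. □

### 3.2. An algorithm which attains the threshold

In this subsection $f$ is any regular kernel, $A$ is BISM, and $B$ is maximal monotone and $\sigma$-strongly monotone, where $\sigma\ge0$.

**Algorithm 3.3.** Forward-backward method with a constant anchor

**Initialization:** Choose $\alpha\ge2(\rho(f)-\sigma)_+$ such that $\tau:=\alpha+\sigma-\rho(f)>0$. Put $\lambda=\mu\tau/(\ell+\alpha)^2$ and $x_0=v$.

**Iterative step:** Compute

$$x_{n+1}=J^f_{\lambda B}\circ\nabla f^*\big(\nabla f(x_n)-\lambda Ax_n-\lambda\alpha(x_n-v)\big).$$

**Theorem 3.4.** *Assume that $\Gamma\ne\emptyset$. There are $C>0$ and $\vartheta\in(0,1)$, depending only on $\mu,L,\alpha$ and $\tau$, such that*

$$\operatorname{res}(x_n)\le(\alpha+C\vartheta^n)\operatorname{dist}(v,\Gamma)\qquad\forall\,n\ge1.$$

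*If $\sigma<\rho(f)$, one may take $\alpha=2(\rho(f)-\sigma)$. If $\sigma=\rho(f)$, one may take any $\alpha>0$. If $\sigma>\rho(f)$, one may take $\alpha=0$, and then $\{x_n\}$ converges linearly to the unique solution of (1.1).*

*Proof.* Put $\widetilde Ax=Ax+\alpha(x-v)$. By Theorem 3.1(i) and Lemma 2.1, the operator

$$\widetilde A+B=(\widetilde A+\sigma I)+(B-\sigma I)$$

is maximal monotone and $\tau$-strongly monotone. Let $x_*$ be its zero. We claim that

$$\|x_*-v\|\le\operatorname{dist}(v,\Gamma).\tag{3.6}$$

This is clear if $\alpha=0$. Otherwise, let $p\in\Gamma$. Since $A+B+\frac\alpha2I$ is monotone and $-\alpha(x_*-v)\in(A+B)x_*$, we have

$$0\le\|x_*-p\|^2-2\langle x_*-v,x_*-p\rangle=\|p-v\|^2-\|x_*-v\|^2,$$

which proves (3.6).

By the definition of $x_{n+1}$,

$$g_{n+1}:=\lambda^{-1}\big(\nabla f(x_n)-\nabla f(x_{n+1})\big)+\widetilde Ax_{n+1}-\widetilde Ax_n\in(\widetilde A+B)x_{n+1}.$$

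Strong monotonicity and the three point identity for $D_f$ give

$$\begin{aligned}\lambda\tau\|x_{n+1}-x_*\|^2\le{}&D_f(x_*,x_n)-D_f(x_*,x_{n+1})-D_f(x_{n+1},x_n)\\&+\lambda(\ell+\alpha)\|x_{n+1}-x_n\|\,\|x_{n+1}-x_*\|.\end{aligned}$$

By the choice of $\lambda$, the last term is at most $\frac\mu2\|x_{n+1}-x_n\|^2+\frac{\lambda\tau}2\|x_{n+1}-x_*\|^2$. It follows from (2.1) that $(1+\lambda\tau/L)D_f(x_*,x_{n+1})\le D_f(x_*,x_n)$. Therefore

$$\|x_n-x_*\|\le\sqrt{L/\mu}\;\vartheta^n\|v-x_*\|,\qquad\vartheta=(1+\lambda\tau/L)^{-1/2}.$$

Finally, $g_n-\alpha(x_n-v)\in(A+B)x_n$, so that

$$\operatorname{res}(x_n)\le(L/\lambda+\ell+\alpha)\|x_n-x_{n-1}\|+\alpha\|x_n-x_*\|+\alpha\|x_*-v\|.$$

The last two estimates and (3.6) complete the proof. □

### 3.3. The matching lower bound

We first show that separable kernels admit arbitrarily large sections, and that $A+B$ can be prescribed on a section.

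**Lemma 3.5.** *Let $\varphi$ be a kernel on $X$, let $0<\rho'<\rho_*$ and let $b>0$. There is an integer $n$ with the following property. Whenever $k\ge1$ and $nk\le d\le\infty$, some $C^1$ operator on $X^d$ is BISM with respect to $\varphi_d$ and has a $\rho'$-section over the ball of radius $b$ in $\mathbb R^k$.*

*Proof.* Theorem 3.1(ii), applied to $\varphi_2$, gives a BISM operator $A_0$ on $X^2$ with a $\rho'$-section $s\mapsto x_0+su$ over $[-\delta,\delta]$. Choose an integer $j\ge(b/\delta)^2$ and put $n=2j$. Divide the first $nk$ coordinates into $k$ groups, each consisting of $j$ copies of $X^2$.

On each copy in the $i$th group, let $A$ act as $A_0$, let $v$ equal $x_0$, and let $\iota y$ equal $y_iu/\sqrt j$. On the remaining coordinates let all three vanish. The anti-resolvent acts blockwise, so $A$ is BISM. The mapping $\iota$ is an isometry and

$$(\widehat Ay)_i=\sqrt j\,\big\langle A_0(x_0+y_iu/\sqrt j),u\big\rangle.$$

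Since $|y_i|/\sqrt j\le\delta$ for $|y|\le b$, inequality (3.4) follows. □

**Lemma 3.6.** *Let $(v,\iota)$ be a $\rho'$-section of $A$ over $K\subset\mathbb R^k$, and let $\sigma\ge0$. Suppose that $G:\mathbb R^k\to2^{\mathbb R^k}$ has full domain and that $G+(\rho'-\sigma)I$ is maximal monotone. Define*

$$B_G(v+\iota y)=\{w\in E:\iota^*w\in Gy-\widehat Ay+N_Ky\},\qquad y\in K,$$

*and let $B_G$ be empty elsewhere. Then $B_G$ is maximal monotone and $\sigma$-strongly monotone, and*

$$(A+B_G)(v+\iota y)=\{w\in E:\iota^*w\in Gy+N_Ky\}.\tag{3.7}$$

*In particular, $\operatorname{res}(v+\iota y)=\operatorname{dist}(0,Gy+N_Ky)$.*

*Proof.* By (3.4) and Lemma 2.1, the operator

$$\widehat B=\big(G+(\rho'-\sigma)I\big)+\big(-\widehat A-(\rho'-\sigma)I+N_K\big)$$

is maximal monotone and $\sigma$-strongly monotone. Hence $B_G$ is $\sigma$-strongly monotone. Given $x\in E$, choose $y$ with $\iota^*(x-v)\in y+\widehat By$. Then $x-v-\iota y\in B_G(v+\iota y)$. Thus $I+B_G$ is onto and $B_G$ is maximal. Formula (3.7) follows from the definition of $\widehat A$. □

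The next lemma hides a solution in a ball. It accounts for the factor $2$ in the threshold.

**Lemma 3.7.** *Let $Z\subset\mathbb R^k$ be the closed ball with center $o$ and radius $r_1>0$, and let $|e|=1$. There is a maximal monotone operator $S$ with full domain such that $o+r_1e\in S(o-r_1e)$ and $Sy=\{y\}$ for all $y\notin Z$.*

*Proof.* The pairs $(w,w)$ with $w\notin Z$, together with $(o-r_1e,o+r_1e)$, form a monotone set, because

$$\langle w-o-r_1e,w-o+r_1e\rangle=|w-o|^2-r_1^2>0.$$

By Lemma 2.1(iv), this set has a maximal monotone extension $S$, and $S$ has full domain. Let $y\notin Z$ and $y^*\in Sy$. Testing monotonicity against $w=y+t(y^*-y)$ for small $t>0$ gives $y^*=y$. □

Since $K$ is compact, Brouwer's theorem forces $G+N_K$ to have a zero even before we hide one. We now make such zeros hard to find. Write $\mathbb R^{m+1}=\mathbb Re\oplus\mathbb R^m$, where $e$ is a unit vector orthogonal to $\mathbb R^m$. A *chain* is a sequence of unit vectors $\xi_1,\dots,\xi_M\in\mathbb R^m$, $M\ge3$, with $|\langle\xi_i,\xi_j\rangle|\le1/10$ for $i\ne j$.

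**Lemma 3.8.** *There are absolute constants $C_0>0$ and $\delta_0\in(0,1)$ and, for each chain $\xi_1,\dots,\xi_M$, a mapping $H_M:\mathbb R^{m+1}\to\mathbb R^{m+1}$ with the following properties.*

(i) *$H_M$ is $C_0$-Lipschitz, $H_M(0)=-e$, and $H_M(y)=y$ for $|y|\ge3$.*

(ii) *If $\langle y,\xi_j\rangle<1/3$ for all $j\ge M-2$, then $|H_M(y)|\ge\delta_0$.*

(iii) *Let $3\le k\le M$ and let $H_k$ be the mapping associated with $\xi_1,\dots,\xi_k$. If $\langle y,\xi_j\rangle<1/3$ for all $j\ge k-2$, then $H_M(y)=H_k(y)$.*

*Proof.* **Step 1: a curve.** Put $p_j=(j+2)e$ for integers $j\le0$ and $p_j=2e+\xi_j$ for $1\le j\le M$. Let $\pi$ be the piecewise affine path with $\pi(j)=p_j$, and set

$$\gamma(t)=\int_{t-1/2}^{t+1/2}\pi(s)\,ds,\qquad-3\le t\le M-1.$$

The point $\gamma(t)$ is a convex combination of at most three consecutive points $p_j$. If $j$ is an integer nearest to $t$, then $p_j$ has weight $3/4-(t-j)^2\ge1/2$.

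Since $\pi$ is $3/2$-Lipschitz, $|\gamma'|\le3/2$ and $\gamma'$ is $3$-Lipschitz. Also, $|\gamma|\le\sqrt5$, the function $\langle\gamma,e\rangle$ is nondecreasing, and $\gamma(t)=(t+2)e$ for $t\le-1/2$. We claim that

$$|\gamma(t')-\gamma(t)|\ge\tfrac1{12}\min\{|t'-t|,1\}.\tag{3.8}$$

Let $t<t'$. Expanding the points $p_j$, write $\gamma(t')-\gamma(t)=\beta_0e+\sum_{j\ge1}\beta_j\xi_j$. The coefficients depend only on $t$ and $t'$, and at most six of those with $j\ge1$ are nonzero. The Gram matrix of at most six members of a chain is bounded below by $\frac12I$. Therefore

$$|\gamma(t')-\gamma(t)|^2\ge\frac12\sum_{j\ge0}\beta_j^2\ge\frac1{14}\Big(\sum_{j\ge0}|\beta_j|\Big)^2.$$

To estimate the last sum, put $i=\lfloor t-1/2\rfloor$. In the construction of $\gamma$, replace $e$ by the number $1$ and $\xi_j$ by the number $\min\{(j-i_+)_+,3\}$. The resulting scalar path $\pi$ is nondecreasing and has slope $1$ on the part of its domain in $[i,i+3]$. This interval contains $[t-1/2,t+3/2]$. So the scalar curve $\gamma$ increases by at least $\min\{t'-t,1\}$ between $t$ and $t'$. Hence $3\sum|\beta_j|\ge\min\{t'-t,1\}$, and (3.8) follows. In particular, $|\gamma'|\ge1/12$.

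**Step 2: a tube.** Let $r=1/2000$, and let $U$ be the set of points at distance at most $2r$ from the curve. Suppose that $y,y'\in U$ and $|y-y'|\le r$. Let $\gamma(t)$ and $\gamma(t')$ be points of the curve nearest to $y$ and $y'$, and put $\Delta=\gamma(t')-\gamma(t)$. Then $|\Delta|\le5r<1/12$, so $|t-t'|\le12|\Delta|$ by (3.8).

Minimality gives $(t'-t)\langle y-\gamma(t),\gamma'(t)\rangle\le0$. By Taylor's formula, $\langle y-\gamma(t),\Delta\rangle\le3r(t-t')^2$. Adding the corresponding inequality for $y'$, we obtain

$$|\Delta|^2\le|y-y'|\,|\Delta|+6r(t-t')^2\le|y-y'|\,|\Delta|+\tfrac12|\Delta|^2.$$

Thus $|t-t'|\le24|y-y'|$. In particular, each $y\in U$ has a unique nearest parameter $t=t(y)$. The function $s=s(y):=|y-\gamma(t)|/r\in[0,2]$ is $1/r$-Lipschitz.

**Step 3: the mapping.** Put $\psi(t)=\min\{t+2,1\}$, $\chi(t)=\min\{M-1-t,1\}$ and

$$V(t,s)=\begin{cases}(s\psi(t)+s-1)\gamma'(t),&0\le s\le1,\\(2-s)\psi(t)\gamma'(t)+(s-1)\gamma(t),&1\le s\le2.\end{cases}$$

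Define

$$H_M(y)=y+\chi(t)\big(V(t,s)-\gamma(t)\big)\quad\text{for }y\in U,\qquad H_M(y)=y\quad\text{for }y\notin U.$$

The added term is Lipschitz in $(t,s)$ with an absolute constant, and it vanishes for $s=2$. By Step 2, $H_M$ satisfies an absolute Lipschitz bound on pairs at distance at most $r$, and hence on all pairs. Since $0=\gamma(-2)$, we have $H_M(0)=-e$. Since $\sqrt5+2r<3$, assertion (i) follows.

**Step 4: proof of (ii) and (iii).** Suppose that $|y-\gamma(t)|\le2r$ for some $t\ge k-2\ge1$. If $j$ is an integer nearest to $t$, then $j\ge k-2$ and

$$\langle y,\xi_j\rangle\ge\tfrac12-\tfrac1{20}-2r>\tfrac13.$$

Under the hypothesis of (iii), the point $y$ is therefore farther than $2r$ from $\gamma([k-2,M-1])$. The two curves agree on $[-3,k-1]$, and both functions $\chi$ equal $1$ on $[-3,k-2]$. This proves (iii).

In the same way, under the hypothesis of (ii), either $y\notin U$ or $t(y)<M-2$. If $y\notin U$, then $|H_M(y)|=|y|>2r$. If $t=-3$, then $V(t,s)=\gamma(t)=-e$, so $|H_M(y)|=|y|\ge1-2r$. In the remaining case,

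$$H_M(y)=\nu+V(t,s),\qquad\nu:=y-\gamma(t)\perp\gamma'(t),\qquad|\nu|=rs.$$

If $s\le1$ or $t\le-1$, then $V(t,s)$ is a multiple of $\gamma'(t)$, and so $|H_M(y)|\ge\max\{rs,|V(t,s)|\}$. For $s\le1/4$ we have $|V(t,s)|\ge|\gamma'(t)|/2\ge1/24$. Thus $|H_M(y)|\ge r/4$.

If $s>1$ and $t>-1$, then $V=(1-w)\gamma'(t)+w\gamma(t)$, where $w=s-1$. Since $\langle\gamma(t),e\rangle\ge1$ and $\langle\gamma'(t),e\rangle\ge0$,

$$|V|\ge\max\{w,\ (1-w)/12-3w\}\ge1/50.$$

Hence $|H_M(y)|\ge1/50-2r$. This proves (ii) with $\delta_0=r/4$. □

**Theorem 3.9.** *Let $\varphi$ be a kernel on $X$, let $\sigma\ge0$ and $R>0$, and suppose that*

$$0<\varepsilon<2(\rho_*-\sigma)R.$$

*There is $\eta>0$ such that the following holds for $f=\varphi_d$ and all sufficiently large finite $d$. There are a point $v\in X^d$, a BISM operator $A$ of class $C^1$, and a finite family $\mathcal B$ of maximal monotone, $\sigma$-strongly monotone operators such that:*

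(i) *$\operatorname{dist}(v,\Gamma)\le R$ for every $B\in\mathcal B$;*

(ii) *for each randomized algorithm with at most $\exp(\eta d)$ queries, there is $B\in\mathcal B$ for which the output $x$ satisfies $\mathbb P(\operatorname{res}(x)<\varepsilon)\le\exp(-\eta d)$.*

*If $d=\infty$, then for each $N\ge1$ there are such $v$, $A$ and $\mathcal B$ for which (ii) holds with $N$ queries and probability at most $1/(N+1)$.*

*Proof.* **Step 1: the instances.** Choose $h$ and $\rho'$ with $h>\varepsilon/(2R)$ and $\sigma+h<\rho'<\rho_*$. Put $r_1=\varepsilon/(2h)$, so that $r_1<R$. Choose $T\ge30R$ with

$$\frac{C_0\varepsilon}{\delta_0T}\le\rho'-\sigma-h.\tag{3.9}$$

Let $n$ be given by Lemma 3.5 for $b=4T$. None of these numbers depends on $d$. For $m\ge1$ with $n(m+1)\le d$, that lemma provides $A$ and a $\rho'$-section $(v,\iota)$ over the ball $K\subset\mathbb R^{m+1}$ of radius $4T$.

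Let $\Pi$ be the metric projection onto $\{|y|\le3R\}$, and put $\Theta y=(y-\Pi y)/T$. For a chain $\xi_1,\dots,\xi_k$, define

$$G_k(y)=\frac{\varepsilon H_k(\Theta y)}{\max\{|H_k(\Theta y)|,\delta_0\}}.$$

Then $|G_k|\le\varepsilon$, and the Lipschitz constant of $G_k$ is at most the left side of (3.9). By Lemma 3.8(i), $G_k(y)=-\varepsilon e$ for $|y|\le3R$, and $G_k(y)=\varepsilon y/|y|$ on the boundary of $K$. The latter identity gives

$$\operatorname{dist}(0,G_ky+N_Ky)=|G_ky|\qquad\forall\,y\in K.\tag{3.10}$$

Let $N\ge1$ be the number of queries, and put $M=3N+3$. Take $\xi_0,\dots,\xi_M\in\{\pm m^{-1/2}\}^m$ such that $\xi_1,\dots,\xi_M$ is a chain. Apply Lemma 3.7 to the ball $Z$ with center $R\xi_0+r_1e$ and radius $r_1$, fixing one operator $S$ for each $\xi_0$. Set

$$G=G_M+h(S-I).$$

By (3.9) and Lemma 2.1, $G$ satisfies the hypotheses of Lemma 3.6. Let $\mathcal B$ be the family of all the resulting operators $B_G$. Since

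$$G(R\xi_0)\ni-\varepsilon e+2hr_1e=0,$$

the point $v+R\iota\xi_0$ solves (1.1). This proves (i). We also record that

$$Gy=\{G_My\}\quad\text{whenever}\quad\langle y,\xi_0\rangle<R-r_1,\tag{3.11}$$

because such points lie outside $Z$.

**Step 2: a simulated run.** Fix a deterministic algorithm, and draw $\xi_0,\dots,\xi_M$ independently and uniformly. Answer its $i$th query $F_i$ using the operator $B_{G_{3i}}$. If $\xi_1,\dots,\xi_{3i}$ is not a chain, use the zero mapping in place of $G_{3i}$. Write the answer as $v+\iota y_i$.

The operator

$$\mathcal T_i=\iota^*F_i(v+\iota\,\cdot)-\widehat A+N_K$$

is maximal monotone and $\rho'$-strongly monotone. Let $\bar y_i\in K$ be its zero. Since $-G_{3i}y_i\in\mathcal T_iy_i$, we have

$$|y_i-\bar y_i|\le\varepsilon/\rho'\le2R.\tag{3.12}$$

If the output lies in $v+\iota K$, write it as $v+\iota y_{N+1}$. Otherwise put $y_{N+1}=0$. In both cases set $\bar y_{N+1}=y_{N+1}$.

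For $1\le i\le N+1$, the point $\bar y_i$ depends only on $\xi_1,\dots,\xi_{3i-3}$, and $y_i$ does not depend on $\xi_0$. Consider the following events:

(a) $\xi_1,\dots,\xi_M$ is a chain;

(b) $\langle\bar y_i,\xi_j\rangle<T/6$ whenever $i\le N+1$ and $3i-2\le j\le M$;

(c) $\langle y_i,\xi_0\rangle<R-r_1$ for all $i\le N+1$.

Put $\beta=(R-r_1)^2/(32T^2)$, which is less than $1/1152$. By independence and Lemma 2.2, these events fail with probabilities at most $M^2\exp(-m/200)$, $M^2\exp(-m/1152)$ and $M\exp(-\beta m)$, respectively. Thus all three hold except with probability at most

$$\zeta:=3M^2\exp(-\beta m).$$

**Step 3: comparison with the true run.** Assume (a), (b) and (c). By (3.12), $|T\Theta y_i-\bar y_i|\le5R\le T/6$. Hence

$$\langle\Theta y_i,\xi_j\rangle<1/3\qquad\text{for }i\le N+1\text{ and }j\ge3i-2.$$

For $i\le N$, Lemma 3.8(iii) and (3.11) give $Gy_i=\{G_{3i}y_i\}$. So $v+\iota y_i$ is also the unique zero of $F_i+B_G$. By induction on $i$, the true run on $B_G$ coincides with the simulated run.

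For $i=N+1$ we have $3i-2=M-2$, and Lemma 3.8(ii) gives $|G_My_{N+1}|=\varepsilon$. By (3.10), (3.11) and Lemma 3.6, the output has residual $\varepsilon$ if it lies in $v+\iota K$. Otherwise its residual is infinite.

**Step 4: conclusion.** Suppose that $\zeta\le1/2$. Conditioning on (a) defines a probability distribution on $\mathcal B$. Under it, every deterministic algorithm achieves a residual below $\varepsilon$ with probability at most $2\zeta$. Averaging over the seed, we see that every randomized algorithm has success probability at most $2\zeta$ on some member of $\mathcal B$.

For finite $d$, take $m=\lfloor d/n\rfloor-1$, $\eta=\beta/(4n)$ and $N=\lfloor\exp(\eta d)\rfloor$. Then

$$2\zeta\le216\exp(2\beta-2\eta d)\le\exp(-\eta d)$$

for large $d$. For $d=\infty$, fix $N$ and take $m$ sufficiently large. □

Proposition 3.2 and Theorems 3.4 and 3.9 together answer our question.

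**Corollary 3.10.** *Let $\varphi$ be a kernel, $\sigma\ge0$ and $R>0$, and put $\varepsilon_*=2(\rho_*-\sigma)_+R$. Consider all problems (1.1) with $f=\varphi_d$ and $\sigma$-strongly monotone $B$, together with all starting points $v$ such that $\operatorname{dist}(v,\Gamma)\le R$.*

(i) *If $\varepsilon>\varepsilon_*$, a residual below $\varepsilon$ can be guaranteed with a number of evaluations of $A$ and $J^f_{\lambda B}$ which is independent of $d\in\{2,3,\dots,\infty\}$.*

(ii) *If $0<\varepsilon<\varepsilon_*$, the number of queries needed grows at least exponentially with $d$, and no fixed finite number suffices for $d=\infty$.*

## 4. Applications

### 4.1. Application to the inertial Halpern method

Each iteration of [15, Algorithm 3.1] makes one query, namely $y_n=J^f_{\lambda_nB}\circ A^f_{\lambda_n}w_n$, where $w_n$ is the extrapolated point. The method stops when $y_n=w_n$.

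**Corollary 4.1.** *Let $\varphi$ be a regular nonquadratic kernel and let $0<\varepsilon<2\rho_*R$. For large finite $d$, let $v$, $A$ and $\eta$ be given by Theorem 3.9 with $\sigma=0$. Fix any initial points and any parameter rules for the method, with either direction of the momentum. Then there is a maximal monotone $B$ with $\operatorname{dist}(v,\Gamma)\le R$ such that*

$$\|w_n-y_n\|\ge\frac{\varepsilon}{\ell+L/\lambda_n}\qquad\text{for }1\le n\le\exp(\eta d).$$

*Proof.* The set $(A+B)y_n$ contains $\lambda_n^{-1}(\nabla f(w_n)-\nabla f(y_n))+Ay_n-Aw_n$. Hence $\operatorname{res}(y_n)\le(\ell+L/\lambda_n)\|w_n-y_n\|$. Apply Theorem 3.9 to the algorithm that outputs the point $y_n$ for which this bound is smallest. □

### 4.2. Application to the solution set

For a regular kernel, the proof of Theorem 3.4 shows that (1.1) has exactly one solution if $\sigma>\rho(f)$. This constant is sharp for every such kernel, separable or not.

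**Corollary 4.2.** *Let $f$ be a kernel and let $0\le\sigma<\rho(f)$. There are a BISM operator $A$ and a maximal monotone, $\sigma$-strongly monotone operator $B$ for which (1.1) has exactly two solutions. For these operators, (1.2) fails with $\lambda=1$.*

*Proof.* Choose $\rho'\in(\sigma,\rho(f))$ and a section over $[-\delta,\delta]$ as in Theorem 3.1(ii). Apply Lemma 3.6 with $G(y)=(\rho'-\sigma)(\delta-|y|)$. By (3.7), the solutions are $p_\pm=v+\iota(\pm\delta)$.

Put $z=J^f_B\circ A^fv$. If (1.2) held, the affine function $p\mapsto D_f(p,z)-D_f(p,v)$ would be nonpositive at $p_\pm$, and hence at their midpoint $v$. This would give $z=v$, that is, $v\in\Gamma$, which is false. □

By Theorem 3.1(iii), the case $\sigma=0$ applies to every nonquadratic kernel in dimension at least two.

### 4.3. Application to hypomonotone inclusions

**Corollary 4.3.** *Let $0<\rho\le\ell$. Consider (1.1) in $\mathbb R^d$, with the BISM assumption replaced by the assumptions that $A$ is $\ell$-Lipschitz and $A+\rho I$ is monotone. Suppose that $\operatorname{dist}(v,\Gamma)\le R$. Every residual above $2\rho R$ can be guaranteed with a number of queries independent of $d$. Every fixed positive residual below $2\rho R$ requires exponentially many queries in the worst case.*

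*Proof.* The proof of Theorem 3.4, with $f=\frac12|\cdot|^2$ and with $\rho$ in place of $\rho(f)$, uses only these two properties of $A$. In the proof of Theorem 3.9, replace Lemma 3.5 by the choice $A=-\rho I$, $v=0$, $\iota=I$ and $n=1$. □

## 5. Examples

**Example 5.1.** Let $X=\mathbb R$, $\mu=\inf\varphi''>0$, $L=\sup\varphi''<\infty$ and $\kappa=\sqrt{L/\mu}$. For $P,Q\in[\mu,L]$, the quantity $(P-cQ)/\sqrt Q$ increases with $P$ and decreases with $Q$. So (3.5) becomes

$$\rho_*=\min_{c>0}\max\left\{\frac{(L-c\mu)^2}{4c\mu},\ \frac{(cL-\mu)^2}{4cL}\right\}.$$

These two convex functions vanish at $L/\mu$ and $\mu/L$, respectively. Their maximum is smallest where they cross between these points, namely at $c=\kappa-1+1/\kappa$. Therefore

$$\rho_*=\mu\,\frac{(\kappa-1)^2(\kappa^2+1)^2}{4\kappa(\kappa^2-\kappa+1)},$$

which proves (1.3). As $L/\mu\to1$, the threshold $2\rho_*R$ is asymptotic to $(L-\mu)^2R/(2\mu)$.

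**Example 5.2.** Let $\varphi(s)=\frac54s^2+\frac32(1-\cos s)$. Then $\mu=1$, $L=4$ and $\rho_*=25/24$. The supremum (3.2) for $\varphi_2$ is attained at $x=(0,\pi)$, $z=(\pi,0)$ and $u=(\sqrt{7/18},\sqrt{11/18})$. For $\sigma=0$, the threshold is $25R/12$. Thus the residual $2.09R$ can be reached at a cost independent of $d$, whereas the worst-case cost of reaching $2.08R$ is exponential in $d$.

**Example 5.3.** Let $\varphi(s)=s^2/2+s^4/4$. The kernel $\varphi_\infty$ on $\ell^2$ is strongly convex, and its Hessian is bounded on bounded sets. It therefore satisfies the assumptions on $f$ in [15, Theorem 3.3]. By Proposition 3.2, $\rho_*=\infty$. Hence no fixed number of queries guarantees any finite bound on the residual in terms of $R$ alone.

## 6. Conclusions

For separable, strongly convex $C^2$ kernels on Hilbert spaces, we have determined the accuracy to which (1.1) can be solved at a cost independent of the dimension. The threshold is $2(\rho_*-\sigma)_+R$. When it is finite, a constant anchor reaches every larger residual. No choice of inertia, step sizes or randomization lowers it.

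The lower bound is a worst-case statement over operators and starting points, and it does not exclude convergence without a uniform rate. We have not determined the cost at the threshold itself. The exact threshold also remains open for non-Hilbert norms and for nonseparable kernels. For regular nonseparable kernels, Theorem 3.4 gives an upper bound.
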